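# Phase Retrieval from Fewer than Three Samples per Dimension: The Optimal Noise Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of signals in $\mathbb C^N$ whose first entry serves as a reference. The reference has modulus $\mu$, and all entries have squared modulus at most $\gamma\mu^2$. The data are $L$ intensities, taken with vectors of norm at most one and disturbed by small Gaussian noise. For known $\mu$ and every $2N-2\le L\le 4N-4$, the smallest worst-case noise amplification over all measurement vectors and all decoders is shown to be, up to absolute constants,
$$1+\gamma\,\Big(3-\frac{L}{N-1}\Big)_+^2 .$$
The lower bound follows from a lemma on bounded partial solutions of overdetermined linear systems. It is attained by explicit ensembles. If $\mu$ is only a lower bound for the reference, the same law is proven with the threshold $3N-3$ replaced by $3N-2$, except when $1<3N-2-L<\sqrt{N-1}$.

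## 1 Introduction

A common way to recover a complex signal from intensities is to let it interfere with a reference. Pohl, Yang and Boche [15] use the first entry of the signal $x\in\mathbb C^N$ for this purpose. Their ensemble $\Psi$ consists of $4N-4$ unit vectors and has a decoder of linear complexity. For $|x[1]|\ge\mu$ and small i.i.d. noise $\nu$, Theorem 4.3 of [15] gives the estimate
$$E\|x-\tilde x\|^2\le \frac{12(1+\gamma)}{\mu^2}\,E\|\nu\|^2, \tag{1}$$
where $\gamma$ bounds the dynamic range $\|x\|_\infty^2/|x[1]|^2$. We ask how far the number of samples and the factor $12(1+\gamma)$ can be lowered together.

Much is known without noise. Generic sets of $4N-4$ vectors determine all signals [5], and the minimal number for almost all signals is $2N$ [7, 8, 18]. An ensemble of $3N-2$ vectors built on a reference entry goes back to [8], and Finkelstein [7] showed by a counting argument that fewer vectors never determine all signals. If the reference is known, one obtains the affine phase retrieval problem in dimension $N-1$. Gao, Sun, Wang and Xu [9] proved that its minimal number of measurements is $3N-3$. They also proved stability on compact sets, with unspecified constants.

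For signals of bounded dynamic range these counts are no obstruction. Phase-shifting holography [19] takes three or more samples per entry, but two suffice if the reference dominates the signal [12]. In the present model this requires attenuating the signal, which amplifies the noise. Cramér–Rao bounds for given ensembles were derived in [3]. A universal bound under photon noise, attained by holography, was found in [17], and random affine measurements were analyzed in [11]. To our knowledge, the best possible noise amplification between two and three samples per entry has not been determined.

We determine it for small Gaussian noise. Let the reference have known modulus, and let $\rho=L/(N-1)\in[2,4]$ be the sampling rate. Then the optimal factor in (1) is of order $1+\gamma(3-\rho)_+^2$. In particular:

- The order of (1) is attainable with half as many samples as in [15].
- At every fixed rate below three, no ensemble and no decoder can avoid linear growth in $\gamma$.
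- At rates three and four, the optimal factors are exactly $4/9$ and $1/4$.

Mixing two-step and three-step holography gives only $1+\gamma(3-\rho)$. The square requires vectors which couple the entries of the signal. For a reference of unknown modulus we obtain the same law at every fixed rate and large $N$. A window of about $\sqrt N$ values of $L$ remains open in that case.

Sec. 2 states the results. Sec. 3 constructs the ensembles, Sec. 4 bounds their reconstruction error, and Sec. 5 proves the lower bounds.

## 2 Notations and Main Results

Let $N\ge2$ and $n=N-1$. We write signals as $x=(x[1],z)$ with $z\in\mathbb C^n$, and we set $\operatorname{dist}(x,y)=\min_{|c|=1}\|y-cx\|$ and $t_+=\max\{t,0\}$. The notation $s\lesssim t$ means $s\le Kt$ with an absolute constant $K$. For $\mu>0$ and $\gamma\ge1$ define
$$\mathcal S=\{x:\ |x[1]|\ge\mu,\ \|x\|_\infty^2\le\gamma|x[1]|^2\},\qquad \mathcal S_0=\{x\in\mathcal S:\ |x[1]|=\mu\}.$$
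An *ensemble* is a family $V=\{v_l\}_{l=1}^L\subset\mathbb C^N$ with $\|v_l\|\le1$. It produces the data
$$\tilde b_l=|\langle x,v_l\rangle|^2+\nu_l,\qquad l=1,\dots,L,$$
where the $\nu_l$ are independent real Gaussian variables with mean zero and variance $\sigma^2$. A *decoder* is any measurable map $\tilde b\mapsto\tilde x$. It may depend on $\mu$, $\gamma$ and $\sigma$. The *noise amplification* of $V$ is
$$C(V)=\inf_{\text{decoders}}\ \limsup_{\sigma\to0}\ \sup_{x\in\mathcal S}\ \frac{\mu^2\,E\operatorname{dist}(x,\tilde x)^2}{L\sigma^2}.$$
Since $E\|\nu\|^2=L\sigma^2$, this is the best factor that can replace $12(1+\gamma)$ in (1). Let $C(N,L,\gamma)$ be the infimum of $C(V)$ over all ensembles of $L$ vectors. By scaling, it does not depend on $\mu$. The quantities $C_0(V)$ and $C_0(N,L,\gamma)$ are defined in the same way with $\mathcal S_0$ in place of $\mathcal S$.

**Theorem 2.1 (reference of known modulus).** *Let $2n\le L\le4n$ and $d=(3n-L)_+$. Then*
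$$\frac1{L^2}\max\Big\{4n^2,\ \frac{\gamma d^2}{4}\Big\}\ \le\ C_0(N,L,\gamma)\ \lesssim\ 1+\frac{\gamma d^2}{n^2}.$$
*Moreover, $C_0(N,3n,\gamma)=4/9$ and $C_0(N,4n,\gamma)=1/4$.*

**Theorem 2.2 (reference of unknown modulus).** *Let $2n+1\le L\le4n$ and $k=(3n+1-L)_+$. Then*
$$C(N,L,\gamma)\ \ge\ \frac1{L^2}\max\Big\{4n^2,\ \frac{\gamma k^2}{4}\Big\}.$$
*If $k\le1$ or $k\ge\sqrt n$, then $C(N,L,\gamma)\lesssim1+\gamma k^2/n^2$. For the remaining values of $k$ one has $C(N,L,\gamma)\lesssim1+\gamma/n$.*

*Remark 1.* Fix $\rho\in[2,4)$ and let $L=\lceil\rho n\rceil+1$. Once $N$ is large in terms of $\rho$, Theorem 2.2 shows that $C(N,L,\gamma)$ is of order $1+\gamma(3-\rho)_+^2$, uniformly in $\gamma$. For $L$ below the ranges in the two theorems, the amplification is infinite by Lemma 5.2.

## 3 Measurement Vectors and Reconstruction

We describe an ensemble by its linear forms $x\mapsto\langle x,v_l\rangle$. In Sections 3 and 4 the global phase is fixed by $a:=x[1]\ge\mu$. We put
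$$\eta=\frac1{4\sqrt\gamma},\qquad\omega=\mathrm e^{2\pi\mathrm i/3},$$
so that $|\eta\zeta|\le a/4$ for every entry $\zeta$ of $z$.

### 3.1 Entrywise measurements

The first three ensembles are variants of the classical holographic schemes [12, 19]. They cover the two ends of the range of $L$.

**Lemma 3.1.** *For every $\sigma>0$, the following bounds on $E\operatorname{dist}(x,\tilde x)^2$ are attainable:*

1. *$4n\sigma^2/(q\mu^2)$ on $\mathcal S_0$ with $qn$ vectors, for every integer $q\ge3$;*
2. *$\lesssim n\sigma^2/\mu^2$ on $\mathcal S$ with $3n+1$ vectors;*
3. *$\lesssim\gamma n\sigma^2/\mu^2$ on $\mathcal S$ with $2n+1$ vectors, and on $\mathcal S_0$ with $2n$ vectors.*

*Proof.* Each entry $\zeta$ of $z$ is recovered separately.

(1) Let $\omega_q=\mathrm e^{2\pi\mathrm i/q}$ and use the forms $(x[1]+\omega_q^t\zeta)/\sqrt2$ for $0\le t<q$. The estimate $\tilde\zeta=\frac{2}{q\mu}\sum_t\omega_q^{-t}\tilde b_t$ is unbiased and has variance $4\sigma^2/(q\mu^2)$.

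(2) Take $q=3$ and add the single form $x[1]$. The numbers $a^2$, $a\zeta$ and $|\zeta|^2$ are fixed linear combinations of four intensities. Hence the rank-one matrix generated by $(a,\zeta)^{\mathrm T}$ is known up to a Hermitian error of Frobenius norm $e$, with $Ee^2\lesssim\sigma^2$.

As in [15], take a nearest positive semidefinite matrix of rank at most one. Let it be generated by $(\tilde a,\tilde\zeta)^{\mathrm T}$ with $\tilde a\ge0$. Its difference $D$ from the true matrix has Frobenius norm at most $2e$, and $\det D=-|\tilde a\zeta-a\tilde\zeta|^2$. So both terms on the right of
$$(a+\tilde a)(\zeta-\tilde\zeta)=(a\zeta-\tilde a\tilde\zeta)+(\tilde a\zeta-a\tilde\zeta)$$
have modulus at most $2e$. This gives $|\zeta-\tilde\zeta|\le4e/\mu$.

(3) Use the single form $x[1]$, which is unnecessary on $\mathcal S_0$, together with $(x[1]+\eta\zeta)/2$ and $(x[1]+\mathrm i\eta\zeta)/2$. With $\xi=\eta\zeta$, we observe a noisy value of
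$$\Theta(a,\xi)=(a^2,\ |a+\xi|^2,\ |a+\mathrm i\xi|^2)$$
on the convex set $\{a\ge\mu,\ |\xi|\le a/4\}$. Consider two points of this set with midpoint $(a,\xi)$ and difference $(\alpha,\beta)$. Their images differ by
$$2\Big(a\alpha,\ \operatorname{Re}\big[\overline{(a+\xi)}(\alpha+\beta)\big],\ \operatorname{Re}\big[\overline{(a+\mathrm i\xi)}(\alpha+\mathrm i\beta)\big]\Big).$$
The terms containing $\alpha$ are controlled by the first coordinate. The terms containing $\beta$ are $a\operatorname{Re}\beta+\operatorname{Re}(\bar\xi\beta)$ and $-a\operatorname{Im}\beta+\operatorname{Re}(\bar\xi\beta)$. One of these has modulus at least $(2^{-1/2}-1/4)a|\beta|$. Thus the distance of the images is $\gtrsim\mu|\beta|$. A least squares fit over the convex set therefore satisfies $E|\tilde\xi-\xi|^2\lesssim\sigma^2/\mu^2$. Dividing by $\eta^2$ gives the claim. ∎

### 3.2 Block measurements

For intermediate $L$, we omit one of the three measurements for $d$ of the entries. The missing information is carried by the modulus of a slightly modified reference. That reference is used for a whole block of about $n/d$ other entries, so its modulus can be estimated by averaging over the block.

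Let $d$ be an integer with $0\le d\le n/3$. Split the entries of $z$ into

- $d$ single entries $w_1,\dots,w_d$;
- blocks number $1,\dots,d$, each of length $\lfloor n/(3d)\rfloor\ge n/(6d)$;
- block number $0$, which contains all other entries and has length at least $n/3$.

For $d=0$ there is only block $0$.

Consider a block of length $g$ with entries $u_1,\dots,u_g$. Let $U$ be a real orthogonal $g\times g$ matrix with first column $g^{-1/2}(1,\dots,1)^{\mathrm T}$. For $g>1$ we take a Householder reflection. Define
$$m=3x[1]+\eta u_1,\qquad y=U\,(\sqrt g\,m,\ u_2,\dots,u_g)^{\mathrm T},$$
so that $m$ is the mean of the entries of $y$. The reference of the block is
$$h=x[1]\quad\text{for block }0,\qquad h=x[1]+\mathrm i\eta w_i\quad\text{for block }i\ge1 .$$
The ensemble $V_d$ consists of the forms
$$\tfrac15(h+\omega^ty_j),\qquad j=1,\dots,g,\quad t=0,1,2, \tag{2}$$
for every block, and of the forms
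$$\tfrac1{\sqrt2}(x[1]\pm w_i),\qquad i=1,\dots,d. \tag{3}$$
These are $3(n-d)+2d=3n-d$ forms. The coefficient vectors in (2) have squared norm at most $(16+2\eta^2+1)/25<1$.

For each block put $r=|h|$, $\varphi=h/r$ and $R=\|y\|/\sqrt g$. For $x\in\mathcal S$ we have
$$\tfrac34a\le r\le\tfrac54a,\qquad \tfrac{11}4a\le|m|\le\tfrac{13}4a,\qquad 2r\le|m|\le R\le\sqrt{12\gamma}\,a. \tag{4}$$
Also $\operatorname{Re}\varphi>0$ and $|\operatorname{Im}\varphi|\le1/3$.

The intensities $I_{j,t}=|h+\omega^ty_j|^2$ determine
$$p_j:=\frac13\sum_t\omega^{-t}I_{j,t}=y_j\bar h,\qquad s:=\frac1{3g}\sum_{j,t}I_{j,t}=r^2+R^2 .$$
Let $\theta:=\|p\|/\sqrt g=rR$. Since $R>r$,
$$r=\tfrac12\big(\sqrt{s+2\theta}-\sqrt{s-2\theta}\big). \tag{5}$$
The purpose of $m$ is to enforce $R\ge2r$ for every admissible signal, which makes (5) well conditioned.

For block $i\ge1$, half the difference of the two intensities (3) is $\chi=a\operatorname{Re}w_i$. Hence
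$$\operatorname{Im}\varphi=\frac{\eta\chi}{ar}. \tag{6}$$

**Block Reconstruction Algorithm.** Let $\tilde p$, $\tilde s$ and $\tilde\chi$ be the values of $p$, $s$ and $\chi$ computed from the noisy data, and let $\tau^2=625\sigma^2/3$.

1. In each block compute $\tilde\theta=(\|\tilde p\|^2/g-\tau^2)_+^{1/2}$ and
$$\tilde r=\tfrac12\max\Big\{\mu,\ (\tilde s+2\tilde\theta)_+^{1/2}-(\tilde s-2\tilde\theta)_+^{1/2}\Big\}.$$
2. On $\mathcal S_0$ set $\tilde a=\mu$. On $\mathcal S$ let $\tilde a$ be the value $\tilde r$ of block $0$.
3. In block $0$ set $\tilde\varphi=1$. In every other block let $\tilde t$ be the point of $[-\frac13,\frac13]$ nearest to $\eta\tilde\chi/(\tilde a\tilde r)$, and set $\tilde\varphi=\sqrt{1-\tilde t^2}+\mathrm i\tilde t$.
4. In each block set $\tilde y=\tilde\varphi\,\tilde p/\tilde r$ and $(\sqrt g\,\tilde m,\tilde u_2,\dots,\tilde u_g)^{\mathrm T}=U^{\mathrm T}\tilde y$. The remaining entries are
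$$\tilde x[1]=\tilde a,\qquad\tilde u_1=\frac{\tilde m-3\tilde a}{\eta},\qquad\tilde w_i=\frac{\tilde r\tilde\varphi-\tilde a}{\mathrm i\eta}.$$

The algorithm uses $\mathcal O(N)$ arithmetic operations and square roots. It is exact for $\sigma=0$.

## 4 Stability Analysis

For any estimated quantity $f$ we write $\Delta f=\tilde f-f$. The entries of $\Delta p$ are independent, circularly symmetric complex Gaussian variables of variance $\tau^2$. We first show that the modulus of each reference gains the full benefit of averaging.

**Lemma 4.1.** *Let $x\in\mathcal S$ and $\sigma\le\mu^2$. In a block of length $g$ one has $R^2\,E|\Delta r|^2\lesssim\sigma^2/g$.*

*Proof.* We use the inequality $|\sqrt{t_+}-\sqrt{t_0}|\le|t-t_0|/\sqrt{t_0}$, valid for real $t$ and $t_0>0$. The variable $\|\tilde p\|^2/g-\tau^2$ has mean $\theta^2$ and variance $(2\tau^2\theta^2+\tau^4)/g$. By (4), $\theta\ge2r^2\ge\mu^2\ge\sigma$. Therefore
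$$E|\Delta\theta|^2\le\frac{2\tau^2+\tau^4/\theta^2}{g}\lesssim\frac{\sigma^2}g .$$
Also $E|\Delta s|^2=\tau^2/g$. Truncation at $\mu/2<r$ does not increase the error of $\tilde r$. Since $s\pm2\theta=(R\pm r)^2$ and $R\ge2r$, we get
$$|\Delta r|\le\frac{|\Delta s|+2|\Delta\theta|}2\Big(\frac1{R+r}+\frac1{R-r}\Big)\le\frac{3}{2R}\big(|\Delta s|+2|\Delta\theta|\big).$$
Squaring and taking expectations proves the lemma. ∎

**Theorem 4.2.** *Let $0\le d\le n/3$ and $\sigma\le\mu^2$. For the ensemble $V_d$ and every $x\in\mathcal S_0$, the block algorithm satisfies*
$$E\operatorname{dist}(x,\tilde x)^2\lesssim\Big(n+\frac{\gamma(1+d^2)}n\Big)\frac{\sigma^2}{\mu^2}. \tag{7}$$
*On $\mathcal S$ the same bound holds if $d=0$. If $d\ge1$, it holds on $\mathcal S$ after adding $\gamma\sigma^2/\mu^2$ to the right-hand side.*

*Proof.* Put $\sigma_0=\sigma/\mu$. Fix a block of length $g$ and let $\varepsilon=R|\Delta r|/\mu$. Set $\delta=0$ for block $0$, and $\delta=\eta|\Delta\chi|/\mu+|\Delta a|$ for the other blocks. Then
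$$E\varepsilon^2\lesssim\sigma_0^2/g,\qquad E\delta^2\lesssim\sigma_0^2/\gamma+E|\Delta a|^2. \tag{8}$$

*The phase of the reference.* We claim that
$$a|\Delta\varphi|\lesssim\delta+|\Delta r|. \tag{9}$$
In block $0$ the left-hand side is zero. In the other blocks, (9) is clear if $|\Delta a|$ or $|\Delta r|$ exceeds $a/4$, because $|\Delta\varphi|\le2$. Otherwise $\tilde a\tilde r\ge3a^2/8$, and (6) gives
$$\Big|\frac{\eta\tilde\chi}{\tilde a\tilde r}-\operatorname{Im}\varphi\Big|=\frac{|\eta\,\Delta\chi+(ar-\tilde a\tilde r)\operatorname{Im}\varphi|}{\tilde a\tilde r}\lesssim\frac{\delta+|\Delta r|}{a}.$$
The two remaining operations in Step 3 are Lipschitz with an absolute constant. This proves (9).

*The entries.* Since $p=ry/\varphi$, we have
$$\Delta y=\frac{\tilde\varphi}{\tilde r}\,\Delta p+\beta y,\qquad\beta=\frac{\tilde\varphi\,r}{\varphi\,\tilde r}-1 .$$
From $\tilde r\ge\mu/2$ and (9) we get $|\beta|\lesssim|\Delta r|/\mu+\delta/a$. Together with (4), this yields
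$$R|\beta|\lesssim\varepsilon+\sqrt\gamma\,\delta,\qquad|m\beta|\lesssim\varepsilon+\delta .$$
Because $U$ is orthogonal, the first estimate implies
$$\sum_{j\ge2}|\Delta u_j|^2\le\|\Delta y\|^2\lesssim\frac{\|\Delta p\|^2}{\mu^2}+g\,(\varepsilon^2+\gamma\delta^2). \tag{10}$$
Let $e$ be the mean of the entries of $\Delta p$, so that $E|e|^2=\tau^2/g$. Averaging the entries of $\Delta y$ gives $|\Delta m|\lesssim|e|/\mu+\varepsilon+\delta$. By (9), we also have $|\tilde r\tilde\varphi-h|\le|\Delta r|+r|\Delta\varphi|\lesssim\varepsilon+\delta$. Hence
$$|\Delta u_1|^2+|\Delta w_i|^2\lesssim\gamma\Big(\frac{|e|^2}{\mu^2}+\varepsilon^2+\delta^2+|\Delta a|^2\Big), \tag{11}$$
where $\Delta w_i$ is omitted for block $0$.

*Summation.* Take expectations in (10) and (11) and use (8). Block $0$ contributes
$$\lesssim(n+\gamma/n)\,\sigma_0^2+\gamma\,E|\Delta a|^2 .$$
Every other block, together with its entry $w_i$, contributes
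$$\lesssim(g+\gamma/g)\,\sigma_0^2+g\gamma\,E|\Delta a|^2,\qquad\text{where}\quad\frac n{6d}\le g\le\frac n{3d}.$$
On $\mathcal S_0$ we have $\Delta a=0$. On $\mathcal S$, Lemma 4.1 for block $0$ gives $E|\Delta a|^2\lesssim\sigma_0^2/n$. Adding the contributions proves all three statements. ∎

## 5 Lower Bounds for Arbitrary Ensembles

The counting argument of [7, 9] chooses a signal at which $n$ of the measurements vanish. If $L<3n$, too few measurements remain to identify it. Here this signal has to lie in a prescribed polydisc, which is not always possible. We show that low noise amplification forces almost $n$ measurements to vanish at some point of the polydisc.

### 5.1 Bounded partial solutions of linear systems

**Lemma 5.1.** *Let $A\in\mathbb C^{L\times n}$ have rank $n$ and rows $A_l$, let $c\in\mathbb C^L$, and put $T=\operatorname{Tr}[(A^*A)^{-1}]$. For every $M>0$ there is a $z\in\mathbb C^n$ with $\|z\|_\infty\le M$ which satisfies at least*
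$$n-\frac{2\|c\|\sqrt T}{M}$$
*of the equations $A_lz+c_l=0$.*

The proof combines three known techniques. These are rank-one updates as in volume sampling [2, 6], rounding along directions in which a potential is affine [1], and the freezing of coordinates from discrepancy theory [4, 13]. For square $A$, the lemma is related to the approximate Carathéodory bounds of [16], but it imposes no convexity constraint on the coefficients.

*Proof.* Replacing $A$ by $MA$, we may assume $M=1$. We may also assume $c\neq0$. Put $f_l(z)=A_lz+c_l$. For weights $\lambda\in[0,\infty)^L$ let
$$Q(z)=\|z\|^2+\sum_l\lambda_l|f_l(z)|^2,\qquad G=I_n+\sum_l\lambda_lA_l^*A_l .$$
For $Z\subset\{1,\dots,L\}$ and $\|z\|_\infty\le1$ let
$$J=\{j:|z[j]|=1\},\qquad W=\{u:\ u[j]=0\text{ for }j\in J,\ \ A_lu=0\text{ for }l\in Z\}.$$
Call $(Z,\lambda,z)$ a *state* if $f_l(z)=0$ for all $l\in Z$ and $z$ minimizes $Q$ on $z+W$.

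Let $B$ be the inverse of the compression of $G$ to $W$, extended by zero on $W^\perp$. The formula
$$\xi^*B\xi=\max_{u\in W}\big(2\operatorname{Re}\xi^*u-u^*Gu\big)$$
shows that $B$ can only decrease when $W$ shrinks. The *potential* of a state is
$$P=Q(z)+\operatorname{Tr}B .$$

*The initial state.* Take $Z=\emptyset$ and all weights equal to $\lambda_0=\sqrt T/\|c\|$. Let $z$ minimize $Q$ on the closed unit polydisc. It is a local minimizer on $z+W$, hence a global one by convexity. So we have a state, and
$$P\le Q(0)+\operatorname{Tr}G^{-1}\le\lambda_0\|c\|^2+T/\lambda_0=2\|c\|\sqrt T. \tag{12}$$

*One step.* Suppose that $\lambda_l>0$ for some $l$. Put $y=BA_l^*\in W$ and $\kappa=A_ly\ge0$.

If $\kappa=0$, then $f_l$ is constant on $z+W$. Setting $\lambda_l=0$ gives a state whose potential is no larger.

Now let $\kappa>0$. From $\kappa=y^*Gy>\lambda_l\kappa^2$ we get $\lambda_l\kappa<1$. Replace $\lambda_l$ by $\lambda_l+s$ with $s\ge-\lambda_l$, and keep the affine space $z+W$ fixed. The parameter $t=s/(1+s\kappa)$ ranges over
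$$-\frac{\lambda_l}{1-\lambda_l\kappa}\le t<\frac1\kappa .$$
For $u\in W$, the new objective at $z+u$ equals $Q(z)+u^*Gu+s|f_l(z)+A_lu|^2$. By the Sherman–Morrison formula, its minimizer, its minimum and the new matrix $B$ are
$$z_t=z-t f_l(z)\,y,\qquad Q(z)+t|f_l(z)|^2,\qquad B-t\,yy^*. \tag{13}$$

At the left end of the interval, the weight of $l$ is zero. At $t=1/\kappa$, the first two expressions in (13) are the minimizer and the minimum of $Q$ on $(z+W)\cap\{f_l=0\}$. The third is the matrix $B$ belonging to $W\cap\ker A_l$. The weight of $l$ plays no role on this smaller space. So the right end corresponds to adding $l$ to $Z$ and setting $\lambda_l=0$.

By (13), the potential is an affine function of $t$ on the closed interval. Move $t$ from $0$ in a direction in which it does not increase. Stop at the end of the interval, or earlier if a coordinate of $z_t$ outside $J$ reaches modulus one. The coordinates in $J$ do not move, because $y\in W$. If $J$ has grown, then $W$ shrinks. In that case $z_t$ is still a minimizer, and $\operatorname{Tr}B$ does not increase. We have therefore reached a state whose potential is no larger.

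*The final state.* Each step sets a positive weight to zero or enlarges $J$, and neither change is ever undone. After finitely many steps we have $\lambda=0$. Then $B$ is the orthogonal projection onto $W$, and
$$P=\|z\|^2+\dim W\ge|J|+(n-|J|-|Z|)=n-|Z| .$$
Comparison with (12) proves the lemma. ∎

### 5.2 Bounds on the noise amplification

Fix an ensemble $V$. For $x=(\mu,z)$ write
$$\langle x,v_l\rangle=f_l(z)=A_lz+c_l,\qquad |c_l|^2/\mu^2+\|A_l\|^2\le1,$$
and define
$$H=\sum_l|c_l|^2A_l^*A_l .$$
If $C_0(V)$ or $C(V)$ is finite, then the intensities determine every signal of the corresponding class up to a global phase. We then say that $V$ is injective on that class. The next lemma is a local form of the argument in [7, 9].

**Lemma 5.2.** *Let $\|z\|_\infty<\mu\sqrt\gamma$. If $V$ is injective on $\mathcal S_0$, then the real quadratic form*
$$F_z(u)=4\sum_l\Big(\operatorname{Re}\big[\overline{f_l(z)}\,A_lu\big]\Big)^2,\qquad u\in\mathbb C^n,$$
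*is positive definite, and at least $2n$ of the numbers $f_l(z)$ are nonzero. If $V$ is injective on $\mathcal S$, then at least $2n+1$ of them are nonzero.*

*Proof.* For all $x,x'\in\mathbb C^N$,
$$|\langle x+x',v_l\rangle|^2-|\langle x-x',v_l\rangle|^2=4\operatorname{Re}\big[\overline{\langle x,v_l\rangle}\,\langle x',v_l\rangle\big].$$
Take $x=(\mu,z)$ and a small nonzero $x'\in\{0\}\times\mathbb C^n$. The signals $x\pm x'$ lie in $\mathcal S_0$. They are not equal up to phase, since they are distinct and have positive first entries. So the real linear forms on the right have no common nonzero zero in a space of real dimension $2n$. The $l$-th form vanishes identically if $f_l(z)=0$. This proves the first statement.

For the second, take $x=2(\mu,z)$ and small $x'\in\mathbb R\times\mathbb C^n$. This space has real dimension $2n+1$. ∎

**Lemma 5.3.** *If $V$ is injective on $\mathcal S_0$, then $H$ is positive definite and $C_0(V)\ge\frac{\mu^2}{L}\operatorname{Tr}H^{-1}$.*

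*Proof.* Identify $F_z$ with its real $2n\times2n$ matrix. The Fisher information of the data about $z$ is $\sigma^{-2}F_z$.

Let $0<\epsilon<\mu$. Choose a smooth prior density supported in $\{\|z\|\le\epsilon\}$ whose Fisher information matrix $\Pi$ is finite. Let $\bar F$ be the prior mean of $F_z$. The van Trees inequality [10, 14] states that every estimator $\tilde z$ satisfies
$$E\|\tilde z-z\|^2\ge\operatorname{Tr}\big[(\sigma^{-2}\bar F+\Pi)^{-1}\big], \tag{14}$$
where the expectation is over the prior and the noise.

Given a decoder, rotate its output so that $\tilde x=(\tilde a,\tilde z)$ with $\tilde a\ge0$. Let $D=\operatorname{dist}(x,\tilde x)=\|\tilde x-\mathrm e^{\mathrm i\vartheta}x\|$, where $x=(\mu,z)$. Both $|\tilde a-\mathrm e^{\mathrm i\vartheta}\mu|$ and $|\tilde a-\mu|$ are at most $D$. Thus $|\mathrm e^{\mathrm i\vartheta}-1|\le2D/\mu$, and
$$\|\tilde z-z\|\le(1+2\epsilon/\mu)\,D .$$
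Insert this in (14), divide by $\sigma^2$, and let first $\sigma\to0$ and then $\epsilon\to0$. We obtain $C_0(V)\ge\frac{\mu^2}L\operatorname{Tr}F_0^{-1}$.

The positive definite forms $F_0(u)$ and $F_0(\mathrm iu)$ have the same eigenvalues, and their mean is $2u^*Hu$. In particular, $H$ is positive definite. Each eigenvalue of $2H$ occurs twice in the real matrix of this mean. Since the trace of the inverse is convex on positive definite matrices,
$$\operatorname{Tr}F_0^{-1}\ge2\operatorname{Tr}(2H)^{-1}=\operatorname{Tr}H^{-1}.\qquad∎$$

*Proof of Theorems 2.1 and 2.2.* We begin with the lower bounds. Let $C_0(V)<\infty$. Since $|c_l|^2\|A_l\|^2\le\mu^2/4$,
$$\operatorname{Tr}H^{-1}\ge\frac{n^2}{\operatorname{Tr}H}\ge\frac{4n^2}{L\mu^2}. \tag{15}$$

Next let $0<M<\mu\sqrt\gamma$. Apply Lemma 5.1 to the equations $|c_l|f_l(z)=0$, using only the indices with $c_l\ne0$. The Gram matrix of this system is $H$, and its vector of constant terms has norm at most $\mu^2\sqrt L$. By Lemma 5.2, at most $L-2n$ of the equations can hold at a point with $\|z\|_\infty\le M$. Therefore
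$$n-\frac{2\mu^2\sqrt{L\operatorname{Tr}H^{-1}}}{M}\le L-2n .$$
Letting $M\to\mu\sqrt\gamma$ gives
$$\operatorname{Tr}H^{-1}\ge\frac{\gamma\,(3n-L)_+^2}{4L\mu^2}. \tag{16}$$
Lemma 5.3 together with (15) and (16) proves the lower bound in Theorem 2.1.

If $C(V)<\infty$, then Lemma 5.2 allows us to replace $L-2n$ by $L-2n-1$ in this argument. Since $C(V)\ge C_0(V)$, the lower bound in Theorem 2.2 follows.

For the upper bounds, note that an ensemble can be filled up with vectors which the decoder ignores. In Theorem 2.1 we use Lemma 3.1(1) if $d=0$, Theorem 4.2 if $1\le d\le n/3$, and Lemma 3.1(3) if $d>n/3$. For $L=qn$ with $q=3,4$, Lemma 3.1(1) gives the value $4/q^2$, which equals the lower bound.

In Theorem 2.2 we use Lemma 3.1(2) if $k=0$, and Theorem 4.2 with $d=0$ if $k=1$. For $k\ge2$ put $d=k-1$. We use Theorem 4.2 if $d\le n/3$, and Lemma 3.1(3) otherwise. In both cases
$$C(N,L,\gamma)\lesssim1+\frac{\gamma k^2}{n^2}+\frac\gamma n,$$
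which implies the two stated bounds. ∎

*Remark 2.* Suppose that every vector involves at most one entry besides the reference, as in the ensemble $\Psi$ of [15]. Let $L=3n-d$ with $d\ge1$, and let $C_0(V)<\infty$. Then $H$ is diagonal. Each entry needs at least two vectors, so at least $d$ entries have exactly two. For each of these, (16) with $n=1$ and $L=2$ gives $1/[H]_{j,j}\ge\gamma/(8\mu^2)$. Hence
$$C_0(V)\ge\frac{\gamma d}{8L}.$$
For example, let $\gamma=n$ and $d=\lfloor\sqrt n\rfloor$ with $n$ large. All such ensembles have amplification $\gtrsim\sqrt n$, whereas that of $V_d$ stays bounded.

## 6 Summary

For a reference of known modulus and small Gaussian noise, the optimal noise amplification at sampling rate $\rho\in[2,4]$ is of order $1+\gamma(3-\rho)_+^2$, in every dimension. Bounded amplification is therefore possible exactly down to rates $3-\mathcal O(\gamma^{-1/2})$. The lower bound holds for all ensembles and decoders, and explicit ensembles attain it up to an absolute constant.

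For a reference of unknown modulus the threshold moves from $3N-3$ to $3N-2$ samples. There the bounds match unless the number of missing samples lies strictly between $1$ and $\sqrt{N-1}$. In that range the exact order remains open.
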